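**BOUNDED DUAL LEVEL SETS IN MAXIMUM ENTROPY MOMENT MATCHING: A PROOF FROM ONE IDENTITY**

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper gives a short proof of the level set theorem behind the method of Milman, Jiang, Jelliffe and Wang [1] for constructing discrete priors in pharmacokinetics. Given $n$ support points and a vector of target moments, the method seeks the density of greatest entropy whose squared moment error is at most a tolerance $\Omega>0$. The computation is carried out on a smooth unconstrained dual function $H$, in which the multiplier $\mu$ of the tolerance constraint is written as $e^v$. The convergence theory for minimizing $H$ calls for a bounded level set. The main result of [1], Theorem 3.2 there, asserts that a nonempty one exists whenever the problem is feasible and its solution is not the uniform density.

That assertion needs one correction. Let $\Omega_0$ be the least squared error of any density, and $\Omega_1$ the squared error of the uniform density. The hypothesis in [1] amounts to $\Omega_0\le\Omega<\Omega_1$, but the conclusion is false when $\Omega=\Omega_0$. We prove it for $\Omega_0<\Omega<\Omega_1$, that is, in every case in which it is true. We also show that in this range a nonempty level set $\{H\le c\}$ is bounded exactly when $c<\log n$. No rank condition is needed for these results. The paper is arranged as follows.

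In Section 2 we write the dual of the equality constrained problem as an entropy, a divergence and a linear term. This decomposition is classical, being a form of the Gibbs variational principle (see Csiszár [2]). It gives the equality constrained results of [1], assuming full rank and a strictly positive feasible density. Related bounds under an interiority assumption are due to Singh and Vishnoi [3] and Henrion [4, Lemma 2].

In Section 3 we complete a square in this decomposition, and read the main theorem off the resulting identity. The argument in [1] uses an extremal problem over a cone of directions, an analysis of unbounded sequences, and a separate minimization for the case $v\to-\infty$. The closest short argument we know is the bound on multipliers obtained by evaluating the Lagrangian at a strictly feasible point. It goes back to Uzawa [5] (see Nedić and Ozdaglar [6, Lemma 1]), and Sutter et al. [7] apply it to entropy maximization with inexact moments. Our upper bound on $\mu$ is that argument. By itself it does not prove the theorem, since one must also bound the other multipliers, keep $\mu$ away from zero, and produce a suitable level.

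The simplification here is to keep the remainder terms which that argument discards, and to evaluate the same identity at the *infeasible* uniform density. This settles all three remaining points at once. The proof uses no duality or separation theorem, no Kuhn–Tucker multipliers, and no subsequences. We note that Bertsekas [8] pairs a feasible with an infeasible point to bound an optimal dual value, and that Barnfield et al. [9, Lemma 3.1] obtain two-sided bounds on a different scalar variable for a penalized entropy problem.

Section 4 draws the consequences for algorithms, including what remains true at $\Omega=\Omega_0$. Section 5 contains an explicit counterexample at that endpoint. None of our proofs relies on a cited result.

**2. Moment Matching Problem.** A *density* is a vector $q\in R^n$ with $q_i\ge0$ and $\sum_i q_i=1$. The uniform density is denoted by $u$. With the convention $0\log0=0$, the entropy of $q$ is

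$$S(q)=-\sum_i q_i\log q_i\ \ge 0,$$

and $S(u)=\log n$. Let $T$ be a real $d\times n$ matrix whose column $t_i$ lists the values of the moment functions at the $i$th support point, and let $m\in R^d$ be the target. The moment error of $q$ is $r(q)=Tq-m$. The equality constrained problem is to maximize, over densities,

$$S(q)\quad\text{subject to}\quad r(q)=0. \tag{2.1}$$

Its dual function, equation (2.11) of [1], is

$$h(\lambda_0,\lambda)=\sum_i p_i-\lambda_0-\langle\lambda,m\rangle,\qquad p_i=\exp\{\lambda_0+\langle\lambda,t_i\rangle-1\}, \tag{2.2}$$

where $\lambda_0\in R$ and $\lambda\in R^d$. Throughout, $p$ denotes this positive vector, which need not sum to one. We compare it with a density $q$ by means of the divergence

$$D(q,p)=\sum_i\Big[p_i-q_i+q_i\log\frac{q_i}{p_i}\Big].$$

The $i$th term equals $p_i$ if $q_i=0$. Otherwise it equals $q_i\,\phi(\log(p_i/q_i))$, where $\phi(x)=e^x-1-x$. The function $\phi$ is positive except at $0$, tends to infinity with $|x|$, and satisfies $\phi(x)\le x^2$ for $|x|\le1$. Moreover, since $\sum_i q_i=1$,

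$$S(q)+D(q,p)=\sum_i p_i-1-\sum_i q_i\log p_i=\sum_i p_i-\lambda_0-\langle\lambda,Tq\rangle. \tag{2.3}$$

Comparing with (2.2), we have proved

**Lemma 2.1.** For every density $q$ and every $(\lambda_0,\lambda)$,

$$h(\lambda_0,\lambda)=S(q)+D(q,p)+\langle\lambda,r(q)\rangle. \tag{2.4}$$

Here $D(q,p)\ge0$, with equality only for $p=q$. For fixed $q$, an upper bound on $D(q,p)$ bounds $|\log p_i|$ for each $i$ with $q_i>0$.

This lemma is all that Section 3 requires. It also yields Theorem 2.2 and Proposition 2.3 of [1], once feasibility is strengthened as follows.

**Proposition 2.2.** Suppose the rows of $T$ and the row of ones are linearly independent, and some strictly positive density $q$ has $r(q)=0$. Then every level set of $h$ is bounded, $h$ has a unique minimizer, and the associated vector $p^*$ is the unique solution of (2.1).

*Proof.* By (2.4), $h=S(q)+D(q,p)$. A bound on $h$ therefore bounds every $|\log p_i|$, and by independence it bounds $(\lambda_0,\lambda)$. Hence a minimizer exists. The vanishing of $\nabla h$ there says that $p^*$ is a density with $r(p^*)=0$. Thus $h=S(p^*)+D(p^*,p)$, which is least only when $p=p^*$, and this determines $(\lambda_0,\lambda)$. For any feasible $q'$, (2.4) at the minimizer gives $S(p^*)=S(q')+D(q',p^*)$, so $p^*$ is the unique solution. ///

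Strict positivity cannot be dropped, since any minimizer of $h$ produces a strictly positive feasible density.

**3. The Inequality Constrained Problem.** Fix $\Omega>0$. With the slack variable eliminated, problem (3.1)–(3.5) of [1] is to maximize, over densities,

$$S(q)\quad\text{subject to}\quad |r(q)|^2\le\Omega. \tag{3.1}$$

Put

$$\Omega_0=\min_q|r(q)|^2,\qquad \Omega_1=|r(u)|^2.$$

The problem is feasible exactly when $\Omega\ge\Omega_0$. Since $S(q)=\log n-D(q,u)$, the uniform density solves it exactly when $\Omega\ge\Omega_1$.

The dual function, equation (3.13) of [1], is

$$L(\lambda_0,\lambda,\mu)=h(\lambda_0,\lambda)+\frac{|\lambda|^2}{4\mu}+\Omega\mu,\qquad\mu>0. \tag{3.2}$$

Its convexity, which is Theorem 3.1 of [1], needs no Hessian computation.

**Theorem 3.1.** The function $L$ is convex on $\mu>0$.

*Proof.* The function $h$ is a linear function plus exponentials of affine functions, and $|\lambda|^2/4\mu=\max_w\{\langle\lambda,w\rangle-\mu|w|^2\}$ is a maximum of linear functions of $(\lambda,\mu)$. ///

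The unconstrained function actually minimized in [1] is

$$H(z)=L(\lambda_0,\lambda,e^v),\qquad z=(\lambda_0,\lambda,v),$$

and we continue to write $\mu=e^v$. Substituting (2.4) into (3.2) and completing the square in $\lambda$ gives, for every $z$ and every density $q$, feasible or not,

$$H(z)=S(q)+D(q,p)+\frac{|\lambda+2\mu r(q)|^2}{4\mu}+\mu\big(\Omega-|r(q)|^2\big). \tag{3.3}$$

The first three terms are always nonnegative, and the sign of the fourth is decided by the choice of $q$. The main theorem follows by making one choice of each sign.

**Theorem 3.2.** Suppose $\Omega_0<\Omega<\Omega_1$. Then there is a point $\bar z$ with $H(\bar z)<\log n$, and for every such point the level set $\{z: H(z)\le H(\bar z)\}$ is bounded.

*Proof.* Let $\gamma=\Omega_1-\Omega>0$. For $q=u$, the identity (3.3) reads

$$H(z)=\log n-\gamma\mu+D(u,p)+\frac{|\lambda+2\mu r(u)|^2}{4\mu}. \tag{3.4}$$

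Take $\lambda_0=1-\log n$ and $\lambda=-2\mu r(u)$. The last term vanishes, and $\log(p_i/u_i)=-2\mu\langle r(u),t_i\rangle$, so that $D(u,p)=O(\mu^2)$ as $\mu\to0$. Hence $H<\log n$ for small $\mu$, which provides $\bar z$.

Now let $H(z)\le c<\log n$. By (3.4), $\mu\ge(\log n-c)/\gamma>0$. Next fix a density $q$ with $|r(q)|^2<\Omega$. All four terms of (3.3) are then nonnegative, so each is at most $c$. The fourth bounds $\mu$ from above, and thus $v$ is bounded. The third then bounds $\lambda$. The second bounds $|\log p_j|=|\lambda_0+\langle\lambda,t_j\rangle-1|$ for any $j$ with $q_j>0$, and so bounds $\lambda_0$. ///

The next result is not needed for the theorem. It shows that no hypothesis can be weakened.

**Proposition 3.3.** A nonempty level set $\{H\le c\}$ is unbounded if $\Omega\le\Omega_0$, or $c\ge\log n$, or $\Omega\ge\Omega_1$.

*Proof.* Let $(\lambda_0,\lambda,\mu)$ satisfy $L\le c$.

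Suppose $\Omega\le\Omega_0$. Let $q$ attain $\Omega_0$, and write $r=r(q)$. Moving $q$ toward the $i$th unit vector cannot decrease $|r|^2$, so $\langle r,t_i-Tq\rangle\ge0$ for all $i$. Consider the ray

$$\big(\lambda_0+2s\langle r,Tq\rangle,\ \ \lambda-2sr,\ \ \mu+s\big),\qquad s\ge0.$$

Along it $\log p_i$ changes by $-2s\langle r,t_i-Tq\rangle\le0$, while $\sum_i q_i\log p_i$ is constant. By (2.3), $S(q)+D(q,p)$ does not increase. Neither do the last two terms of (3.3), because $\lambda+2\mu r$ is constant and $\Omega\le|r|^2$. Thus $L\le c$ on the whole ray, and $v\to+\infty$ along it.

Suppose $c\ge\log n$. The function $h$ is convex with $h(1-\log n,0)=\log n$, and the other two terms of (3.2) are homogeneous of degree one in $(\lambda,\mu)$. Hence for $0<\theta\le1$,

$$L\big(\theta\lambda_0+(1-\theta)(1-\log n),\ \theta\lambda,\ \theta\mu\big)\le\theta c+(1-\theta)\log n\le c,$$

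and $v\to-\infty$ as $\theta\to0$.

Finally, if $\Omega\ge\Omega_1$, then (3.3) with $q=u$ gives $H\ge\log n$ everywhere, and the preceding case applies. ///

The proof in [1] asserts that $H$ tends to infinity with $|(\lambda_0,\lambda)|$. The ray above shows that this step fails at $\Omega=\Omega_0$.

**4. Algorithms.** The proof of Theorem 3.2 supplies an explicit starting point. Let $b=\max_i|\langle r(u),t_i\rangle|$, and choose $\mu>0$ with $2b\mu\le1$ and $4b^2\mu<\gamma$. At

$$\bar z=\big(1-\log n,\ -2\mu r(u),\ \log\mu\big)$$

we have $D(u,p)\le4b^2\mu^2$, and so $H(\bar z)<\log n$ by (3.4).

Line search and trust region methods are designed to decrease $H$ and to drive its gradient to zero along a subsequence. From such a starting point these two properties suffice.

**Corollary 4.1.** Suppose $\Omega_0<\Omega<\Omega_1$. Then $H$ has exactly one stationary point $z^*$, which is its global minimizer. The associated vector $p^*$ is the unique solution of (3.1), and $H(z^*)=S(p^*)$. If $H(z_0)<\log n$, the values $H(z_k)$ are nonincreasing, and $\liminf_k|\nabla H(z_k)|=0$, then $z_k\to z^*$.

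*Proof.* By Theorem 3.2, $H$ has a minimizer, and hence a stationary point. Let $z^*$ be any stationary point, and put $r^*=Tp^*-m$. The equations $\nabla H=0$ give

$$\sum_i p_i^*=1,\qquad\lambda^*=-2\mu^*r^*,\qquad|r^*|^2=\Omega.$$

So $p^*$ is a feasible density, and (3.3) with $q=p^*$ becomes

$$H(z)=S(p^*)+D(p^*,p)+\frac{|\lambda+2\mu r^*|^2}{4\mu}. \tag{4.1}$$

Thus $z^*$ is a global minimizer with value $S(p^*)$, and every minimizer has $p=p^*$ and $\lambda=-2\mu r^*$. Since $u$ is infeasible, $p_i^*\ne p_j^*$ for some $i,j$. The equation $\log(p_i^*/p_j^*)=-2\mu\langle r^*,t_i-t_j\rangle$ then determines $\mu$, and with it $\lambda$ and $\lambda_0$. For feasible $q$, (3.3) at $z^*$ gives $S(p^*)\ge S(q)+D(q,p^*)$, so $p^*$ is the unique solution.

The points $z_k$ lie in a compact set, and some limit point is stationary. Hence $H(z_k)$ decreases to $H(z^*)$. Every limit point is then a minimizer, and so equals $z^*$. ///

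At the excluded endpoint the level sets are unbounded, but minimizing $H$ still recovers the density.

**Proposition 4.2.** Suppose $0<\Omega=\Omega_0<\Omega_1$. Then (3.1) has a unique solution $p^*$, and $\inf H=S(p^*)$. If $H(z_k)\to\inf H$, the associated vectors $p^k$ converge to $p^*$.

*Proof.* For $\Omega<\Omega'<\Omega_1$, let $p'$ be the solution with tolerance $\Omega'$. Since (3.2) increases with the tolerance, Corollary 4.1 gives $\inf H\le S(p')$. As $\Omega'\downarrow\Omega$, the densities $p'$ have a limit point $p^*$, which is feasible for (3.1) and satisfies $\inf H\le S(p^*)$. On the other hand, (3.3) gives $H\ge S(q)+D(q,p)$ for every feasible $q$. Hence $p^*$ is a solution and $\inf H=S(p^*)$. For any solution $q$, the same inequality gives $D(q,p^k)\to0$, and so $p^k\to q$ by the form of the terms of $D$. This proves both convergence and uniqueness. ///

**5. Example.** Take $n=2$, $T=(1\ \ 2)$ and $m=0$, so that $\Omega_0=1$ and $\Omega_1=9/4$. For $1<\Omega<9/4$ the solution and its multiplier are

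$$p^*=\big(2-\sqrt\Omega,\ \sqrt\Omega-1\big),\qquad\mu^*=\frac1{2\sqrt\Omega}\log\frac{2-\sqrt\Omega}{\sqrt\Omega-1}.$$

Thus $v^*=\log\mu^*$ tends to $+\infty$ at the left endpoint and to $-\infty$ at the right.

For $\Omega=1$ the only feasible density is $q=(1,0)$. It is not uniform, so the hypothesis of Theorem 3.2 of [1] holds. By (3.3), $H\ge D(q,p)\ge p_2>0$ everywhere, while direct substitution gives

$$H(1+2\mu,\ -2\mu,\ \log\mu)=e^{-2\mu}.$$

Every nonempty level set therefore contains an unbounded part of this curve. Along the curve $p=(1,e^{-2\mu})$ tends to the solution, as Proposition 4.2 predicts.

**6. Concluding Remarks.** The level set theorem comes from reading the identity (3.3) at two densities. A strictly feasible density keeps the multipliers from growing. The infeasible uniform density keeps $\mu$ away from zero and supplies a starting point.

The only case of the statement in [1] that we do not prove is $\Omega=\Omega_0$, where it is false. The practical advice in [1] is to take $\Omega$ larger than the least squared error, and a tolerance chosen in that way avoids this case.
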